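\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\one}{\mathbf{1}}

\title{The Oracle Complexity of Second Order Value Iteration in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Value iteration needs on the order of $H=1/(1-\g)$ iterations to solve a Markov Decision Process (MDP) with discount factor $\g$. Second order methods solve a linear system in every iteration in the hope of needing far fewer. In this work, we determine how many iterations are needed by the best possible method of this kind. In each round, a method may obtain the exact transition matrix of a policy and one exact Bellman backup, and may then compute without restriction. This covers second order value iteration with any smoothing and relaxation parameters, policy iteration, and policy gradient methods with an exact critic. For deterministic methods, we prove that the minimax error after $k$ rounds is exactly $\g^{k+1}H/2$, which is the error of value iteration. For randomized methods, we prove that $\Omega(\sqrt{H/\log^3H})$ rounds are needed on MDPs of size polynomial in $H$. This is tight up to logarithmic factors, and is attained with backups alone. Thus, in the worst case over large MDPs, second order information does not improve the power of the horizon, whereas randomization improves it quadratically.
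\end{abstract}

\section{Introduction}
The optimal value function of a discounted Markov Decision Process (MDP) is the fixed point of the Bellman operator. Value iteration reduces the error by a factor $\g$ per iteration, which is slow when the horizon $H=1/(1-\g)$ is large. A natural remedy is to use derivatives. Kamanchi, Diddigi and Bhatnagar \cite{gsovi} smooth the Bellman equation, over-relax it, and apply the Newton-Raphson method. Their algorithm, Generalized Second Order Value Iteration (G-SOVI), converges from every initial point, and quadratically near the solution.

This leaves open how many iterations it takes to get near the solution. More broadly, can some choice of smoothing, relaxation, step size or momentum, or some entirely different use of Newton steps, remove the polynomial dependence on $H$? A bad example for one algorithm does not answer this. One needs a lower bound for all algorithms that take exact Newton steps.

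Such a bound does not follow from the usual hard instance, a chain along which information travels one state per iteration. A linear solve carries information along the whole chain at once, and an exact answer preserves it however weak it has become. Moreover, a method that may probe the model with arbitrary vectors can read off any sparse chain directly.

We prove lower bounds that survive both difficulties. Against deterministic methods, we reveal a chain of \emph{sets} of states, choosing each link to cancel exactly in all earlier queries. Against randomized methods, we hide a path among overlapping sets, so that testing one link requires knowing roughly where the previous one ended. The resulting complexities, $H$ and $\sqrt H$, are both tight.

\section{Related Work And Our Contributions}
Policy iteration is Newton's method for the Bellman equation \cite{pb}. The smoothed version appears in \cite{rust}, and is combined in \cite{gsovi} with the over-relaxation of \cite{reetz}. It is equivalent to regularized policy iteration \cite{bridge}, for which a global rate $\g$ and a local quadratic rate are known \cite{cen,bridge}.

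Existing lower bounds on iteration counts restrict the algorithm. Those of \cite{goyal,leeryu} concern first order methods whose iterates lie in the span of earlier residuals. In \cite{johnson}, the rate $\g$ is shown to be optimal within policy mirror descent. Exponential bounds, in other parameter regimes, are known for Howard's policy iteration \cite{fearnley,zhongye}, softmax policy gradient \cite{softmax} and path following interior point methods \cite{slc}. For linear programs, \cite{toddye} gives a bound of order $n^{1/3}$ for long step primal-dual methods. We are not aware of a bound polynomial in $H$ for unrestricted algorithms with exact policy evaluation and exact backups.

Our deterministic argument is a resisting oracle in the sense of \cite{ny}; see \cite{ks} for one that answers matrix-vector queries in matrix games. It uses barycentric spanners \cite{ak}. The randomized construction borrows from pointer chasing \cite{nw}, and its overlapping sets imitate the claims of a public coin interactive proof \cite{gkr}. Its analysis uses Gaussian conditioning as in \cite{ser} and the removal of high leverage rows as in \cite{clm}.

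The matching algorithm is assembled largely from known ideas: sampling from linear sketches \cite{ako,jw}, truncated value iteration \cite{tvrvi}, and the reuse of randomness across subproblems \cite{sz,reuse}. The last of these works already trades samples against matrix-vector products for MDPs. Model-free solvers with sample complexity nearly linear in the horizon are given in \cite{modelfree}; we prove the particular variant that we need.

Our contributions are the following.
\begin{itemize}
\item We show that value iteration is exactly minimax optimal among deterministic second order methods. With $H^3$ states, $\Omega(H)$ rounds are needed, even if the linear systems of interior point methods are also available (Theorem \ref{det}).
\item We show that every randomized second order method needs $\Omega(\sqrt{H/\log^3H})$ rounds on MDPs of polynomial size (Theorem \ref{rand}).
\item We transfer both bounds, with a logarithmic loss, to exact policy evaluation in MDPs with two actions (Corollary \ref{two}).
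\item We show that the randomized bound is tight up to logarithmic factors (Theorem \ref{upper}).
\end{itemize}

\section{Background and Preliminaries}
An MDP $(S,A,p,r,\g)$ has finite state and action sets, transition probabilities $p(j|i,a)$, rewards $r(i,a)\in[0,1]$ and a discount factor $\g\in(0,1)$. Let $P$ be the matrix with rows $p(\cdot|i,a)$. Define $(Ev)(i,a)=v(i)$ and $B_\g=E-\g P$. The optimal value function $V^*$ is the fixed point of
\[
(TV)(i)=\max_a\,(r+\g PV)(i,a).
\]
Policies are stationary and may be randomized, and $V^\pi$ is the value of $\pi$. An unmarked norm is the max-norm. An \emph{$\epsilon$-solution} is a vector $V$ with $\|V-V^*\|\le\epsilon$, or a policy with $\|V^\pi-V^*\|\le\epsilon$.

A \emph{second order method} knows $S,A,r,\g$ and learns about $p$ through two kinds of exact queries.
\begin{enumerate}
\item A \emph{Jacobian query} $x\in\R^{S\times A}$ returns the entire matrix $P_x(i,j)=\sum_ax(i,a)p(j|i,a)$.
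\item A \emph{backup query} $v\in\R^S$ returns $Pv\in\R^{S\times A}$.
\end{enumerate}
A \emph{round} is a Jacobian query followed by a backup query. Each query, and the output, may be any measurable function of all earlier answers and, for a randomized method, of a random seed. The Jacobian of $T$, or of its smoothed version, is $\g P_\pi$ for the corresponding greedy policy $\pi$. Given $P_\pi$, a method can compute $V^\pi$ and all occupancy measures of $\pi$, and one backup then gives the Q-values of $\pi$.

Recall that G-SOVI applies Newton's method to $Q=UQ$, where
\[
UQ=w\big(r+\g P\,g_N(Q)\big)+(1-w)E\,g_N(Q),\qquad g_N(Q)(i)=\frac1N\log\sum_ae^{NQ(i,a)}.
\]

\begin{lemma}
For any $N,w>0$, an iteration of G-SOVI takes one round.
\end{lemma}
\begin{proof}
Let $\pi(a|i)\propto e^{NQ(i,a)}$, and let $\Pi$ average over actions according to $\pi$. The Newton iterate $Q'$ satisfies $Q'=w(r+\g Pv)+(1-w)Ev$, where $v=g_N(Q)+\Pi(Q'-Q)$. Applying $\Pi$ and rearranging gives
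\[
v=(I-\g P_\pi)^{-1}\Big(\Pi r+\frac{g_N(Q)-\Pi Q}{w}\Big).
\]
So the Jacobian query $\pi$ determines $v$, and the backup query $v$ determines $Q'$.
\end{proof}

In Theorem \ref{det} we also let a method replace the backup of a round by a \emph{normal query}. It chooses positive weights $d\in\R^{S\times A}$ and a vector $b$, and receives $(B_\g^\top\mathrm{diag}(d)B_\g)^{-1}b$. This is the system solved by interior point methods for the linear program of the MDP.

Besides standard Chernoff and Gaussian tail bounds, we use Bernstein's inequality in the following form \cite{tropp}. If $X_i$ are independent, symmetric, mean zero $d\times d$ matrices with $\|X_i\|_2\le b$ and $\|\sum\E X_i^2\|_2\le s$, then
\begin{equation}\label{bern}
\Pb\Big(\big\|\textstyle\sum X_i\big\|_2\ge y\Big)\le2d\exp\Big(-\dfrac{y^2}{2s+2by/3}\Big).
\end{equation}

\section{Lower Bound Analysis}
\subsection{Deterministic Methods}
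\begin{lemma}\label{span}
Let $\phi_a\in\R^d$ for $a\in A$, with $|A|>dn$. There are an action $a^*$ and numbers $c_a$ such that $\sum_ac_a\phi_a=0$, $c_{a^*}=1$, and $|c_a|\le1/n$ for $a\ne a^*$.
\end{lemma}
\begin{proof}
Among the vectors, choose a basis of their span that has maximum volume. By Cramer's rule, every vector has coefficients in $[-1,1]$ in this basis. Remove the basis and repeat, $n$ times in all. Some $a^*$ remains. Average its $n$ representations, which have disjoint supports.
\end{proof}

\begin{theorem}\label{det}
Let $|S|=n$ and $|A|>(2k+1)n$, and put
\[
\Delta_k=H\Big(\g^{k+1}-\frac{(k+1)^2H}{n}\Big).
\]
Consider a deterministic method with $k$ rounds, normal queries being allowed. If it outputs a vector $V$, there is an MDP with $\|V-V^*\|\ge\Delta_k/2$. If it outputs a policy $\pi$, there is an MDP with $\|V^\pi-V^*\|\ge\Delta_k$.
\end{theorem}
\begin{proof}
Assume $n>(k+1)^2$, since otherwise $\Delta_k<0$. State $0$ is absorbing with reward $1$, and all other rewards are $0$. Let $u$ be the uniform distribution on $S$. Initially all states other than $0$ are \emph{fresh}, and every action at a fresh state has transition law $u$.

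We maintain a kernel and two lists. The list $\mathcal X$ holds all Jacobian queries $x$ and all weights $d$ seen so far. The list $\mathcal V$ spans all backup queries and all answers to normal queries. Each list grows by at most two vectors per round. After round $t$, the following hold.
\begin{enumerate}
\item The current kernel agrees with all answers given.
\item The set $C_t$ of states that are not fresh has size at most $(t+1)^2$. Their rows never change again, and $V^*\ge\g^tH$ on $C_t$.
\item There is a distribution $\mu_t$ on $C_t$ such that $\mu_t-u$ is orthogonal to $\mathcal V$.
\end{enumerate}
For $t=0$, take $C_0=\{0\}$ and the point mass $\mu_0$.

In round $t$, answer the Jacobian query with the current kernel, and let $y=\mu_{t-1}-u$. If the next query is a backup $v$, add $v$ to $\mathcal V$. If it is a normal query $(d,b)$, add $M^{-1}b$ and $M^{-1}y$, where $M=B_\g^\top\mathrm{diag}(d)B_\g$ is formed with the current kernel. Before answering, change the kernel as follows.

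By Carath\'eodory's theorem, some distribution $\nu$ on a set $S_t$ of at most $2t+1$ fresh states gives every vector of $\mathcal V$ the same mean as the uniform distribution on all fresh states. Put
\[
C_t=C_{t-1}\cup S_t,\qquad \mu_t=\frac1n\one_{C_{t-1}}+\Big(1-\frac{|C_{t-1}|}{n}\Big)\nu .
\]
This gives property 3. For each $i\in S_t$, apply Lemma \ref{span} to $\phi_a=(x(i,a))_{x\in\mathcal X}$, obtain coefficients $c(i,a)$, and set
\begin{equation}\label{plant}
p(\cdot|i,a)=u+c(i,a)\,y.
\end{equation}
These rows are probability vectors because $-1/n\le c(i,a)\le1$. One of them equals $\mu_{t-1}$, which gives property 2.

It remains to check property 1. Extend $c$ by zero, so that $P$ has changed by $cy^\top$. Every Jacobian answer is preserved, since $\sum_ax(i,a)c(i,a)=0$ for all $i$ and $x\in\mathcal X$. Earlier backups are preserved, since they are orthogonal to $y$. Now let $d$ be the weights of any normal query so far. Before the change, all rows of $B_\g$ at a fresh state were equal, so $B_\g^\top\mathrm{diag}(d)c=0$. Hence the normal matrix changes by a multiple of $yy^\top$. This preserves earlier answers, which are orthogonal to $y$. It also shows that the answer to a pending normal query lies in the span of $M^{-1}b$ and $M^{-1}y$. We answer the pending query with the new kernel.

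After round $k$, all fresh states have the same optimal value $f$. It satisfies $f\le\g(f+(k+1)^2H/n)$, so $f\le(k+1)^2H^2/n$. Form a second kernel by applying \eqref{plant} at one fresh state $i$ with $y=\mu_k-u$. It agrees with all the answers and has $V^*(i)\ge\g^{k+1}H$. A vector output therefore errs by at least $\Delta_k/2$ on one of the two kernels. For a policy output $\pi$, add $\pi$ to $\mathcal X$ before this last change. Then $P_\pi$ is the same for both kernels, and $V^\pi(i)\le f$ in the second.
\end{proof}

\begin{remark}
Start value iteration from the constant vector $H/2$. Its first step needs no query, so after $k$ backups its error is at most $\g^{k+1}H/2$. Letting $n\to\infty$ in Theorem \ref{det} shows that this is exactly the deterministic minimax error.
\end{remark}

\begin{remark}\label{cube}
If $n\ge H^3$ and $k+1\le H/4$, then $\Delta_k\ge11H/16$, so no $(H/4)$-solution is guaranteed. In particular, deterministic interior point methods that use only these queries need $\Omega(n^{1/3})$ iterations on linear programs with $n$ variables and polynomially many constraints, whatever weights and step sizes they use.
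\end{remark}

\subsection{Randomized Methods}
One random backup would expose all the modified rows above, so a different family is needed. In the family below, a \emph{hub} state sends the process into an associated block of states, and almost all of its actions leak a little probability out of that block. The hubs on one hidden path each have an action that does not leak. It is easy to test any one hub, by backing up the indicator of its block. The blocks overlap so much, however, that a few backups can test only a small fraction of the hubs.

Throughout, $h=\lfloor H\rfloor$ is sufficiently large and $\ell=\log h$. Put
\[
k=\Big\lfloor10^{-4}\sqrt{h/\ell^3}\Big\rfloor,\quad
\lambda=\frac{10^{-4}}{k\ell^2},\quad
L=\Big\lceil\frac{2\ell}{\lambda}\Big\rceil,\quad D=12kL,\quad
W=h^8,\quad q=h^{-3},\quad\rho=h^{-5}.
\]
Here $k$ will bound the total number of queries. Note that $D\le h/200$ and $(1-\lambda)^L\le h^{-2}$.

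For $C\subseteq[W]=\{1,\dots,W\}$, let $b_C(j)=1$ on $C$ and $b_C(j)=\rho$ elsewhere, and define
\[
\|v\|_C^2=\ell^{-2}\sum_jb_C(j)^2v_j^2.
\]
Let $J\subseteq[W]$ contain each element independently with probability $\lambda q$. The associated \emph{leak} is $\Delta=\one_J-\lambda\one_C$. We say that $C$ \emph{hides from} a subspace $\mathcal U\subseteq\R^W$ if
\begin{equation}\label{hide}
\Pb_J\big(|\Delta^\top v|\le\|v\|_C\text{ for all }v\in\mathcal U\big)\ge1/2.
\end{equation}
In that case it also hides from every subspace of $\mathcal U$.

\begin{lemma}\label{blocks}
There are blocks $C_z\subseteq[W]$, indexed by labels $z\in[h]^{12}$, such that:
\begin{enumerate}
\item $\big||C_z|-h^5\big|\le h^3$, and $|C_z\cap C_{z'}|\le2h^2$ for $z\ne z'$;
\item for every subspace $\mathcal U$ of dimension at most $k$, all but a fraction $h^{-3}$ of the blocks hide from $\mathcal U$.
\end{enumerate}
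\end{lemma}
\begin{proof}
Put each element in each block independently with probability $q$. Part 1 holds with probability $1-o(1)$ by Chernoff bounds. For part 2, first fix $\mathcal U$ of dimension $k$. Let $F\in\R^{W\times k}$ have orthonormal columns spanning $\mathcal U$, and let $f_j$ be its rows. For $G\subseteq[W]$ put
\[
M_G=\sum_{j\in G}f_jf_j^\top+(\rho^2/q)I.
\]
Starting from $G=[W]$, delete an element $j$ with $f_j^\top M_G^{-1}f_j>q/(100\ell)$ for as long as one exists. Each deletion multiplies $\det M_G$ by at most $1-q/(100\ell)$. The determinant can fall by a total factor of at most $(1+h^7)^k\le e^{8k\ell}$. So at most $800k\ell^2/q$ elements are deleted. For the final $G$, the vectors $a_j=M_G^{-1/2}f_j$ satisfy $\|a_j\|_2^2\le q/(100\ell)$ for $j\in G$, and $\sum_Ga_ja_j^\top\preceq I$.

With probability at least $1-h^{-4}$, a random block $C$ satisfies
\begin{equation}\label{three}
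\Big\|\sum_G(\one_C(j)-q)a_ja_j^\top\Big\|_2\le\frac q2,\qquad
\Big\|\sum_G(\one_C(j)-q)a_j\Big\|_2\le4\sqrt{qk\ell},\qquad
|C\setminus G|\le1600k\ell^2.
\end{equation}
Indeed, \eqref{bern} bounds the first failure probability by $2kh^{-10}$. Applied to each coordinate, it bounds the second by $2kh^{-7}$. The third is a Chernoff bound.

Fix such a $C$. The first inequality gives $\sum_Cf_jf_j^\top+\rho^2I\succeq(q/2)M_G$. Hence, for $v=Fy$,
\begin{equation}\label{normlow}
\|v\|_C^2\ge\frac{1}{2\ell^2}\Big(\sum_Cv_j^2+\rho^2\|v\|_2^2\Big)\ge\frac{q}{4\ell^2}\,y^\top M_Gy .
\end{equation}
The set $J$ leaves $G$ with probability at most $800\lambda k\ell^2<1/4$. By Markov's inequality, $\|\sum_G(\one_J(j)-\lambda q)a_j\|_2^2\le4\lambda qk$ with probability at least $3/4$. When $J\subseteq G$ and this bound holds,
\[
\Delta^\top v=\sum_G(\one_J(j)-\lambda q)v_j-\lambda\sum_G(\one_C(j)-q)v_j-\lambda\sum_{C\setminus G}v_j .
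\]
Since $v_j=a_j^\top M_G^{1/2}y$, the Cauchy-Schwarz inequality with \eqref{three} and \eqref{normlow} gives
\begin{equation}\label{half}
|\Delta^\top v|\le\ell\big(4\sqrt{\lambda k}+8\lambda\sqrt{k\ell}+40\lambda\ell\sqrt k\big)\|v\|_C\le\tfrac12\|v\|_C\qquad\text{for all }v\in\mathcal U.
\end{equation}

Now take an $h^{-11}$-net, in operator norm, of the matrices $F$ with orthonormal columns. It has $\exp(O(Wk\ell))=\exp(o(h^9))$ members. For each member, the number of blocks violating \eqref{three} is binomial with mean at most $h^8$, and exceeds $h^9$ with probability at most $2^{-h^9}$. So with probability $1-o(1)$ it is at most $h^9$ for every member.

Finally, every $\mathcal U$ has a subspace $\mathcal U'$ in the net such that each unit vector $v\in\mathcal U$ is within $h^{-11}$ of $\mathcal U'$. We have $\|\Delta\|_2\le h^4$ and $\|v\|_C\ge h^{-5}/\ell$. Thus \eqref{half} for $\mathcal U'$ implies $|\Delta^\top v|\le\frac12\|v\|_C+h^{-11}(1+h^4)\le\|v\|_C$.
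\end{proof}

We fix these blocks and define the MDPs. The $h$ \emph{children} of a label are obtained by dropping its first digit and appending a new one, and the label is a \emph{parent} of each of them. The states are a sink, hubs $(t,z)$ for $0\le t\le D$, and \emph{points} $[t,j]$ for $0\le t<D$ and $j\in[W]$.
\begin{itemize}
\item The sink and the hubs $(0,z)$ are absorbing. The reward is $1$ at a fixed goal $(0,z_0)$ and $0$ elsewhere.
\item Moves from a point $[t,j]$ are deterministic. One leads to the sink. For every $z$ with $j\in C_z$, there is a move to $(t,z)$ if $L\nmid t$, and a move to $(t,z')$ for each parent $z'$ of $z$ if $L\mid t$. Moves are repeated so that there are $h^{49}$ actions.
\item Each of the $h^{49}$ actions at a hub $(t,z)$, $t\ge1$, has its own independent standard G"-aussian vector $g\in\R^W$ and its own independent leak $\Delta=\one_J-\lambda\one_{C_z}$. It leads to $[t-1,j]$ with probability
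\begin{equation}\label{row}
\frac{b_{C_z}(j)(1+g_j/\ell)+\Delta_j}{h^5+4h^3},
\end{equation}
and otherwise to the sink.
\end{itemize}
There are at most $h^{13}$ states. For $1\le s\le12k$, \emph{stage} $s$ consists of the layers $(s-1)L<t\le sL$. Choose a hidden path by letting each $z_s$ be a uniformly random child of $z_{s-1}$. To \emph{seal} a layer $t$ of stage $s$ is to choose a uniformly random action at $(t,z_s)$ and replace its leak $\Delta$ by $0$. Let $\Pb_t$ be the law of the path and the MDP when exactly the layers $1,\dots,t$ are sealed.

\begin{lemma}\label{values}
Under each $\Pb_t$, with probability $1-o(1)$, the rows \eqref{row} define an MDP. Moreover, with probability $1-o(1)$, $V^*(D,z_{12k})\ge0.9H$ under $\Pb_D$, and $V^*(D,z_{12k})\le0.1H$ under $\Pb_{D-L}$.
\end{lemma}
\begin{proof}
There are polynomially many rows and blocks. So with probability $1-o(1)$, every row with label $z$ satisfies
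\[
\|g\|\le\ell/2,\qquad\Big|\sum_{j\in C_z}g_j\Big|\le h^3,\qquad|J|\le\lambda h^5+h^3,\qquad|J\cap C_{z'}|\le2h^2\ \text{ for all }z'.
\]
Then the entries \eqref{row} are nonnegative and sum to at most $1$. The mass on $C_z$ is at least $1-6h^{-2}$ for a sealed row, and at most $1-\lambda+3h^{-2}$ for any other row. The mass on each $C_{z'}$ with $z'\ne z$ is at most $6h^{-3}$.

Let $y_t(z)$ be the largest probability of reaching the goal from $(t,z)$, so that $V^*(t,z)=\g^{2t}Hy_t(z)$. Under $\Pb_D$, following the sealed actions gives $y_D(z_{12k})\ge1-6Dh^{-2}$. Since $\g^{2D}\ge0.99$, the first inequality follows.

For the second, let $t=(s-1)L+\tau$ with $1\le\tau\le L$, and put $\beta_t=10th^{-2}$. We claim that
\[
y_t(z)\le\begin{cases}\beta_t&\text{if $z$ is not a child of $z_{s-1}$,}\\
\beta_t+(1-\lambda)^\tau&\text{if $z$ is a child of $z_{s-1}$ with no sealed row in stage $s$.}\end{cases}
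\]
We use induction on $t$. Call the blocks of the $h$ children of $z_{s-1}$ \emph{live}. A point of layer $t-1$ in no live block has success probability at most $\beta_{t-1}+h^{-2}$. For $\tau>1$, this holds because the point cannot move to a child of $z_{s-1}$. For $\tau=1$, it holds because the point cannot move to $z_{s-1}$ itself, and $(1-\lambda)^L\le h^{-2}$. In the second case of the claim, a point whose only live block is $C_z$ has success probability at most $\beta_{t-1}+(1-\lambda)^{\tau-1}$. Live blocks other than $C_z$ receive total mass at most $6h^{-2}$. Averaging over the row proves the claim. Under $\Pb_{D-L}$ the last stage has no sealed row, so $y_D(z_{12k})\le\beta_D+h^{-2}\le0.1$.
\end{proof}

Fix a deterministic method with $k$ queries, extended arbitrarily to answers that do not come from a valid MDP. Let $\mathcal U_{n,t}\subseteq\R^W$ be the span of the vectors $(v[t-1,j]-v(\mathrm{sink}))_j$, where $v$ ranges over the backups among the first $n$ queries.

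\begin{lemma}\label{hub}
Let $t$ be a layer of stage $s$, and let $n\le k$. Let $\mathcal F$ be an event, determined by the path and the first $n$ answers, on which $C_{z_s}$ hides from $\mathcal U_{n,t}$. Then $|\Pb_t(\mathcal F)-\Pb_{t-1}(\mathcal F)|\le h^{-3}$.
\end{lemma}
\begin{proof}
Condition on the path and on all rows outside the hub $(t,z_s)$, and write $C=C_{z_s}$. Stop the method just before any backup after which $C$ would no longer hide from the span. This does not affect $\mathcal F$. It suffices to bound the total variation distance between the runs of the stopped method on the sealed and the unsealed hub.

\emph{Step 1: replacing exact answers by noisy ones.} For each action $a$ at the hub, put $\theta_a(j)=\ell\Delta_a(j)/b_C(j)$, so that $\|\theta_a\|_2\le h^{10}$. Let $\Theta$ and $G$ have rows $\theta_a$ and $g_a$, and let $Y=\Theta+G$. By \eqref{row}, a Jacobian query reveals exactly a vector $x^\top Y$. A backup that contributes $v$ to $\mathcal U_{n,t}$ reveals exactly $Ye$, where $e_j=b_C(j)v_j/\ell$. Note that $\|e\|_2=\|v\|_C$ and $\theta_a^\top e=\Delta_a^\top v$.

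By Gram-Schmidt, we may take the successive vectors $e_i$ to be orthonormal, and likewise the $x_i$. Let $\theta$ be an independent copy of an unsealed row of $\Theta$, and call it \emph{quiet} if $\sum_i(\theta^\top e_i)^2\le1$. By \eqref{hide},
\begin{equation}\label{quiet}
\Pb_\theta(\theta\text{ is quiet})\ge1/2\qquad\text{for every run of the stopped method.}
\end{equation}
Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the earlier $x_i$ and $e_i$, respectively. Orthogonal components of a standard Gaussian are independent. So, by induction, $\Pi G\Pi'$ is still a projected standard Gaussian given $\Theta$ and the earlier answers. For a new $e$, the part $(I-\Pi)Ye$ is already known, and $\Pi Ye$ has the conditional law of $\Pi(\Theta e+\xi)$ for a fresh standard Gaussian $\xi$. A symmetric statement holds for a new $x$. The run can therefore be simulated from the answers
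\[
\Theta e_i+\xi_i\qquad\text{and}\qquad x_i^\top\Theta+\xi_i',
\]
with independent standard Gaussian noise. We use these answers from now on.

\emph{Step 2: Jacobian queries.} Split the actions into $h^{41}$ groups of size $h^8$. Let $\Gamma$ be a uniformly random group, and in the sealed case draw the sealed action uniformly from $\Gamma$. Let $\mathcal N$ be the event that
\[
\sum_i\sum_{a\in\Gamma}x_i(a)^2\le h^{-36}.
\]
In the unsealed case $\Gamma$ is independent of the run. So by Markov's inequality, $\mathcal N$ fails with probability at most $kh^{-5}\le h^{-4}$.

Consider the \emph{censored} experiment, in which the rows of $\Gamma$ are omitted from each $x_i^\top\Theta$. Fix $\Theta$ and $\Gamma$, and stop before any query that would violate $\mathcal N$. The squared norms of the changes in the Gaussian means sum to at most $h^{-36}h^8h^{20}=h^{-8}$. By the chain rule, the Kullback-Leibler divergence between the stopped runs is at most $h^{-8}/2$. By Pinsker's inequality, censoring changes the probability of any event contained in $\mathcal N$ by at most $h^{-4}/2$. This applies to both the sealed and the unsealed case.

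\emph{Step 3: backup queries.} We compare the two censored experiments, conditionally on $\Gamma$ and on the rows outside it. For $a\in\Gamma$, let $y_{a,i}$ be coordinate $a$ of the answer to $e_i$, and put
\[
\Lambda_a(\theta)=\exp\sum_i\Big(y_{a,i}\,\theta^\top e_i-\tfrac12(\theta^\top e_i)^2\Big),\qquad\Lambda_a=\E_\theta\Lambda_a(\theta).
\]
Take as reference the law of the run when all rows of $\Gamma$ are zero. The unsealed run has density $\prod_{b\in\Gamma}\Lambda_b$. The run with $a$ sealed has density $\prod_{b\ne a}\Lambda_b$. Hence the likelihood ratio of the sealed to the unsealed case is $Z=h^{-8}\sum_{a\in\Gamma}\Lambda_a^{-1}$.

Write $\E$ for expectation in the unsealed case, and $\E_a$ for expectation with $a$ sealed. For $a\ne b$ we have $\E[\Lambda_a^{-1}\Lambda_b^{-1}]=1$, because this is the total mass of the law in which both rows are zero. By \eqref{quiet} and the Cauchy-Schwarz inequality,
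\[
\Lambda_a^{-1}\le4\,\E_\theta\big[\one\{\theta\text{ is quiet}\}\Lambda_a(\theta)^{-1}\big]\le4\exp(1)\,\E_\theta\Lambda_a(-\theta).
\]
When $a$ is sealed, each $y_{a,i}$ is a standard Gaussian independent of the past, so $\E_a\Lambda_a(-\theta)=1$. Thus $\E\Lambda_a^{-2}=\E_a\Lambda_a^{-1}\le11$. It follows that $\E(Z-1)^2\le11h^{-8}$. The censored experiments, including $\Gamma$, are therefore within total variation distance $2h^{-4}$.

Combining Steps 2 and 3, the probability of any event in the unsealed case exceeds its probability in the sealed case by at most $h^{-4}+h^{-4}+2h^{-4}\le h^{-3}$.
\end{proof}

\begin{theorem}\label{rand}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $H$. Suppose that a randomized second order method returns an $(H/4)$-solution with probability at least $2/3$ on every MDP with at most $H^{13}$ states and $H^{49}$ actions. Then it uses at least $c\sqrt{H/\log^3H}$ rounds in the worst case.
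\end{theorem}
\begin{proof}
One more Jacobian query turns a policy into its value, so we may assume that the output is a vector $V$. We show that $k$ queries do not suffice. Fix the seed.

Let $\mathcal E_n$ be the event that $C_{z_s}$ hides from $\mathcal U_{n',t}$ for every $1\le n'\le n$, every $s\ge12n'$ and every layer $t$ of stage $s$. The event $\mathcal E_0$ is certain. The event $\mathcal F_n=\mathcal E_{n-1}\setminus\mathcal E_n$ is determined by the path and the first $n-1$ answers. Since it is contained in $\mathcal E_{n-1}$, Lemma \ref{hub} applies to it, with $n-1$ queries, at every layer beyond stage $12(n-1)$. Unsealing these layers one at a time gives
\[
\Pb_D(\mathcal F_n)\le\Pb_{12(n-1)L}(\mathcal F_n)+Dh^{-3}.
\]
Under $\Pb_{12(n-1)L}$, the queries depend on the path only through $z_1,\dots,z_{12(n-1)}$. For $s\ge12n$, all twelve digits of $z_s$ are chosen later. So $z_s$ is uniform and independent of the queries, and Lemma \ref{blocks} gives $\Pb_{12(n-1)L}(\mathcal F_n)\le Dh^{-3}$. Summing over $n$, we obtain
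\[
\Pb_D(\mathcal E_k)\ge1-2kDh^{-3}=1-o(1).
\]
Let $\mathcal G$ be the event $V(D,z_{12k})\ge H/2$. Lemma \ref{hub} applies to $\mathcal G\cap\mathcal E_k$ at every layer of the last stage. Hence $\Pb_D(\mathcal G)\le\Pb_{D-L}(\mathcal G)+o(1)$, and this remains true after averaging over the seed. But by Lemma \ref{values}, correctness requires $\Pb_D(\mathcal G)\ge2/3-o(1)$ and $\Pb_{D-L}(\mathcal G)\le1/3+o(1)$.
\end{proof}

Many actions are unavoidable in these theorems, since $|A|$ Jacobian queries reveal $P$. They are not needed if the method sees only the solutions of its linear systems. An \emph{evaluation query} $(\pi,b)$ returns $(I-\g P_\pi)^{-1}b$, for any policy $\pi$ and any $b\in\R^S$. A G-SOVI iteration is one evaluation and one backup.

\begin{corollary}\label{two}
On MDPs with two actions and $H^{O(1)}$ states, finding a $1$-solution from evaluations and backups takes $\Omega(H/\log H)$ queries deterministically. It takes $\Omega(\sqrt H/\log^2H)$ queries with randomization and success probability $2/3$.
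\end{corollary}
\begin{proof}
Let $d=\lceil49\log_2H\rceil$ and $\g'=\g^{d+1}$, whose horizon $H'$ lies in $[H/(d+1),H]$. Take the instances of Remark \ref{cube} or Theorem \ref{rand} for $\g'$, with actions repeated so that there are $2^d$. Replace each state $i$ by a binary decision tree of depth $d$. At leaf $a$, both actions pay $r(i,a)$ and lead to the root of tree $j$ with probability $p(j|i,a)$.

With discount $\g$, the optimal root values are $\g^d$ times the original values. So for large $H$, a $1$-solution yields an $(H'/4)$-solution of the original, after one more evaluation if it is a policy. A new backup takes one original backup. In a new evaluation, the root values solve $(I-\g'P_x)v=b'$, where the leaf probabilities $x$ and the vector $b'$ are known. One backup of $v$ then gives all other values. Each new query is thus simulated by one round.
\end{proof}

\section{Proposed Algorithm}
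We now match Theorem \ref{rand} using backups only. We work with the costs $1-r\ge0$. Let $\mathcal T$ be their minimizing Bellman operator, with fixed point $f^*=H\one-V^*$. The outer iteration is an implicit form of over-relaxation with parameter $w=\sqrt H$. Given $f\ge0$, define $\Psi(f)$ by
\begin{equation}\label{implicit}
\Psi(f)=f+w\big(\mathcal T\Psi(f)-\Psi(f)\big).
\end{equation}
Put $\beta=\g w/(1+w)$, $K=1/(1-\beta)\le1+\sqrt H$, and $B=E-\beta P$. Let $\Phi(c)$ be the optimal cost vector for costs $c$ and discount $\beta$. Rearranging \eqref{implicit} gives
\[
\Psi(f)=\Phi(c_f),\qquad c_f=\frac{Ef+w(1-r)}{1+w}.
\]
So $\Psi$ fixes $f^*$ and is a contraction with factor $K/(1+w)=1/(1+H^{-1/2})$.

The method has three parts. First, it uses random backups to draw and store about $K$ transitions from every state-action pair. Second, it solves \eqref{implicit} to high accuracy by alternating Algorithm \ref{adv}, which uses only stored samples, with exact backups. Third, it rounds each solution to a randomly shifted grid, which allows the same samples to serve all outer iterations.

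In Algorithm \ref{adv}, $\rho$ now denotes an upper bound on $\Phi(c)$ at the top level call, $\Lambda\ge1$ is a confidence parameter, and
\[
m=\lceil\log_2(4K)\rceil,\qquad\kappa=2^{-m}\rho,\qquad\theta=1/(10m).
\]

\begin{algorithm}[ht]
\caption{Advance$(l,c)$, for costs $c\ge0$}\label{adv}
\begin{algorithmic}[1]
\If{$l=0$} \Return the vector $u(i)=\min\{\kappa,\min_ac(i,a)\}$\EndIf
\State $u'\gets\text{Advance}(l-1,c)$, and $R\gets2^{l-1}\kappa$
\State $u_1\gets\varphi(u')$ entrywise, where $\varphi(x)=(1-2\theta)x+\theta x^2/R$
\State estimate $Bu_1$ by $\widehat Bu_1$, using $\lceil2^l\Lambda/\theta^3\rceil$ new samples per pair
\State $\hat c\gets\max\{0,\,(c-\widehat Bu_1-\theta\kappa)/(1+\theta)\}$
\State \Return $u_1+\text{Advance}(l-1,\hat c)$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\begin{lemma}\label{sample}
For every integer $d\ge1$, there are $O(d^{5/2})$ random backups that yield one state for each pair $(i,a)$. For each pair, this state can be coupled to an exact sample of $p(\cdot|i,a)$ so that they differ with probability $O(|S|d^{5/2}e^{-d/4})$.
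\end{lemma}
\begin{proof}
We describe one trial. For each state $j$, take an independent Poisson process of rate $1$ on $(0,\infty)$, and give each of its points $\tau$ an independent uniform vector $\xi\in\{\pm1\}^d$. The series $v(j)=\sum_\tau\xi/\tau$ converges almost surely. Backing up its $d$ coordinates gives $y=\sum_jp_jv(j)$ for every row $p$. For that row, output $j$ if some point $\tau\le d$ of process $j$ has $\xi=\mathrm{sign}(y)$, breaking ties arbitrarily. If there is no such point, the trial fails.

Fix the row and rescale the points of process $j$ to $\sigma=\tau/p_j$, for $p_j>0$. Together they form a Poisson process of rate $1$. Its marks $j$ have law $p$ and are independent of the positions and signs, and $y=\sum\xi/\sigma$. The \emph{ideal} trial outputs the mark of the first point if its sign vector equals $\mathrm{sign}(y)$, and fails otherwise. Given success, its output has law exactly $p$.

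With probability $1/(2e\sqrt d)$, there is exactly one point in $[0,1]$ and it is below $1/(2\sqrt d)$. The points beyond $1$ contribute variance $1$ to each coordinate of $y$. So with probability at least $3/4$, all these contributions are smaller than $2\sqrt d$ in absolute value. The ideal trial thus succeeds with probability at least $1/(8\sqrt d)$.

The first point has $\tau\le\sigma\le d$ except with probability $e^{-d}$. Given the positions, any other point agrees with $\mathrm{sign}(y)$ in a given coordinate with probability at most $3/4$. This is because the first point has the opposite sign with probability $1/2$, and the remaining sum is symmetric. Hence the real and ideal trials differ with probability at most $e^{-d}+|S|d(3/4)^d$. Take the first success among $\lceil8d^{3/2}\rceil$ independent trials.
\end{proof}

Independent repetitions give independent samples for each pair. Different pairs may be dependent, which is harmless because we only take union bounds over pairs.

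\begin{lemma}\label{halve}
Let $c\ge0$ and $\Phi(c)\le\rho$. The call $\mathrm{Advance}(m,c)$ uses $O(Km^4\Lambda)$ samples per pair. Except with probability $2^{m+1}|S||A|e^{-\Lambda}$, it returns $u\ge0$ with $Bu\le c$ and $\Phi(c)-u\le\rho/2$.
\end{lemma}
\begin{proof}
Each of the $m$ levels uses $O(2^m\Lambda/\theta^3)$ samples. We first show by induction that a call at level $l$ returns $0\le u\le2^l\kappa$ with $Bu\le c$. This is clear for $l=0$.

For $l>0$, fix a pair $(i,a)$ and let $j$ be its random successor. Let $X=u'(j)$ with probability $\beta$, and $X=0$ otherwise. Put $x=u'(i)$ and $c'=c-Bu_1$. Since $\varphi$ is quadratic, $\varphi(0)=0$, and $0\le\varphi'\le1$ on $[0,R]$, at this pair we have
\[
c'=(1-\varphi'(x))c+\varphi'(x)(c-Bu')+\frac\theta R\,\E(X-x)^2\ge\frac\theta R\,\mathrm{Var}\big(\beta u_1(j)\big).
\]
By Bernstein's inequality, with $n$ samples and except with probability $2e^{-\Lambda}$,
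\[
|\widehat Bu_1-Bu_1|\le\sqrt{\frac{2Rc'\Lambda}{\theta n}}+\frac{R\Lambda}n\le\theta c'+\frac{2R\Lambda}{\theta^2n}\le\theta c'+\theta\kappa .
\]
We take a union bound over all pairs and all calls, in the order of execution. Then
\begin{equation}\label{sandwich}
(1-2\theta)c'-2\theta\kappa\le\hat c\le c'.
\end{equation}
The second recursive call returns $u_2$ with $Bu_2\le\hat c\le c-Bu_1$, which completes this induction.

Next put $s_l=(2-2\theta)^l\kappa$ and $e_l=K\kappa+2l\theta(\rho+K\kappa)$. Note that $s_m\ge0.9\rho$ and $e_m\le\rho/2$. We claim that a call at level $l$ satisfies
\begin{equation}\label{progress}
z-u\le\max\{y-s_l,e_l\}
\end{equation}
for every vector $z$ and scalar $y$ with $Bz\le c$ and $z\le y\le\rho$. For $l=0$, we have $z-u\le\max\{y-\kappa,\beta y\}\le\max\{y-\kappa,K\kappa\}$.

For $l>0$, since $u_1\ge(1-2\theta)u'$, induction gives
\[
z-u_1\le y_1:=\max\{y-(1-2\theta)s_{l-1},\ e_{l-1}+2\theta\rho\}\le\rho .
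\]
Put $z_2=(1-2\theta)(z-u_1)-2\theta K\kappa\one$ and $y_2=(1-2\theta)y_1-2\theta K\kappa$. Then $z_2\le y_2$ and $z-u_1-z_2\le y_1-y_2$. Also $Bz_2\le\hat c$ by \eqref{sandwich}. Applying the induction hypothesis to $z_2$ gives
\[
z-u_1-u_2\le y_1-y_2+\max\{y_2-s_{l-1},e_{l-1}\}\le\max\{y-s_l,e_l\}.
\]
This proves \eqref{progress}. Finally, take $l=m$, $z=\Phi(c)$ and $y=\rho$.
\end{proof}

\begin{theorem}\label{upper}
For $\epsilon,\delta\in(0,1/2]$, there is a randomized method that returns both kinds of $\epsilon$-solution with probability at least $1-\delta$, using no Jacobian queries and
\[
O\Big(\sqrt H\,\log^9\frac{|S||A|H}{\epsilon\delta}\Big)
\]
backups.
\end{theorem}
\begin{proof}
Let $\Lambda$ be a sufficiently large constant times the logarithm in the statement. Put
\[
\epsilon'=\frac{\epsilon}{2H},\qquad\alpha=\frac{\epsilon'}{4\sqrt H},\qquad n=\Big\lceil2\sqrt H\log\frac{2H}{\epsilon'}\Big\rceil,\qquad\zeta=\frac{\alpha\delta}{4n|S|}.
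\]
Fix $f\ge0$ with $\Psi(f)\le3H$. Starting from $c=c_f$ and $\rho=3H$, apply Lemma \ref{halve}, replace $c$ by $c-Bu$ using one exact backup, and halve $\rho$. Note that $\Phi(c-Bu)=\Phi(c)-u$. Repeat this $O(\Lambda)$ times, with a separate batch of samples for each repetition. Except with probability $\delta/(4n)$, the sum of the vectors $u$ lies between $\Psi(f)-\zeta\one$ and $\Psi(f)$. The batches contain $O(\sqrt H\Lambda^6)$ samples per pair. By Lemma \ref{sample} with $d=\Theta(\Lambda)$, they can be drawn with $O(\sqrt H\Lambda^9)$ backups and total coupling error at most $\delta/4$.

Start from $f_0=0$. To get $f_{t+1}$, run this solver on $f_t$, always with the same batches, and round each coordinate up to the grid $\alpha(\mathbb Z+\omega_t)$. The shifts $\omega_t$ are independent and uniform on $[0,1]$. Let $\bar f_t$ be the sequence obtained with the same shifts and the exact map $\Psi$. It is independent of the samples. By contraction,
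\[
\|\bar f_t-f^*\|\le(1+H^{-1/2})^{-t}H+\alpha(1+\sqrt H).
\]
In particular, $\Psi(\bar f_t)\le3H$ for all $t$, and $\|\bar f_n-f^*\|\le\epsilon'$.

With probability at least $1-\delta/4$, the solver is accurate on all of $\bar f_0,\dots,\bar f_{n-1}$. With probability at least $1-n|S|\zeta/\alpha=1-\delta/4$, no interval $[\Psi(\bar f_t)(i)-\zeta,\Psi(\bar f_t)(i)]$ meets its grid. On these events, $f_t=\bar f_t$ for all $t\le n$, by induction. So $H\one-f_n$ is within $\epsilon'$ of $V^*$. One more backup gives its greedy policy, whose loss is at most $2H\epsilon'=\epsilon$.
\end{proof}

\begin{remark}
Theorem \ref{upper} counts queries and assumes exact real arithmetic. Its purpose is to show that Theorem \ref{rand} cannot be improved by more than logarithmic factors. It is consistent with \cite{goyal,leeryu}, since its random queries do not satisfy their span condition.
\end{remark}

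\section{Conclusion}
In this work, we have determined how the worst case iteration complexity of second order methods depends on the horizon. On MDPs of polynomial size and at accuracy $H/4$, it is $\Theta(H)$ for deterministic methods, and $\sqrt H$ up to logarithmic factors for randomized methods. Both orders are attained without Jacobians. In particular, no choice of smoothing or relaxation gives G-SOVI a global rate better than $\g$ that is independent of the size of the MDP.

These are statements about queries, and they do not bound the running time of algorithms that read the transition table entry by entry. We have not optimized the sizes of the hard instances. The sharp dependence on the number of states, and a randomized lower bound that allows normal queries, remain open.

\end{document}
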